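\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XC}{\mathcal{X}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\bb}{\mathcal{B}}
\DeclareMathOperator{\mc}{mc}

\begin{document}

\title{\bf Support vector regression with convex tensor kernels: margins beyond feature maps}
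\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tensor kernels for which the dual problem of support vector
regression is convex, without assuming that they come from a feature map.
For bounded dictionaries with at most $q$ active features at each input
and no incidence cycles of length $O(\log q)$, we construct such a kernel of order four
whose norm is dominated by the $\ell^1$-norm of the coefficients, up to an absolute constant.
This yields classes on $N$ points that have constant margin for a convex kernel
of order four, and margin at most $3\exp(-c\sqrt{\log N}/m)$ for every
kernel with an $\ell^m$ feature map, matrix kernels included. All kernels are normalized on the diagonal.
Conversely, at constant margin, the gain over matrix kernels is at most
$\exp(O(\sqrt{\log N\log\log N}))$ for order four,
and at most $N^{o(1)}$ for any fixed order. As a byproduct we obtain a Banach space
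whose norm is the fourth root of a polynomial and which is not uniformly curved.
\end{abstract}

\section{Introduction}

Kernel methods turn regularized learning in a Hilbert space of functions into
a finite dimensional convex problem \cite{SC}. Their standard guarantees depend on the norm
of the target function, or on the margin in classification, and
many simple classes have a small margin for every kernel \cite{BES,LMSS}.
One may hope to do better in a Banach space of functions \cite{ALMW,ZXZ},
but a general Banach norm provides no kernel trick.

Salzo and Suykens \cite{SS} recovered the trick for $\ell^r$ regularization
with $r=m/(m-1)$ and $m$ even. The dual problem and the regression function are then expressed through
the \emph{tensor kernel}
\begin{equation}\label{eq:feature}
K(x_1,\dots,x_m)=\sum_{k\in\KK}\phi_k(x_1)\cdots\phi_k(x_m),
\end{equation}
and algorithms were developed in \cite{HPSP,SSR}. The purpose is to approach $\ell^1$
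regularization. However, if $q$ features of size one are active at an input,
the feature map has norm $q^{1/m}$ there. Making this factor constant requires $m$ of order $\log q$,
while the Gram tensor of $n$ examples has $n^m$ entries.

Formula \eqref{eq:feature} is more than the method needs: it suffices that
the form defined by $K$ be convex. We call such a kernel \emph{convex}.
It was asked in \cite{SSR} whether every symmetric positive definite tensor kernel
has a feature map. The literal answer is negative even for convex kernels, since a
convex form need not be a sum of squares \cite{Ble,Sau}. For learning, the relevant
question is a different one. Can a convex kernel of fixed order attain
margins that no feature map comes close to, and by how much?

In this work we show that it can, already at order four. We consider a bounded dictionary
with at most $q$ active features at each input, whose incidence graph has no cycles
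of length $O(\log q)$. We give an explicit convex kernel of order four for which the factor
$q^{1/4}$ is replaced by an absolute constant (Theorem~\ref{thm:kernel}).
Applied to Ramanujan graphs, it has constant margin on classes for which
\emph{every} kernel of type \eqref{eq:feature}, whatever its dictionary,
has margin at most $2q^{-1/m}$ (Theorem~\ref{thm:sep}).

We then prove that the size of this gain is nearly optimal.
Among the classes on at most $N$ points that have margin $1/R$ for a convex kernel of order four,
let $G(N,R)$ be the largest inverse margin for matrix kernels, all kernels being at most one on the diagonal.
If $R\geq 3\cdot10^4$ and $\Lambda=\log N/\log R\geq10$, Theorems~\ref{thm:sep} and \ref{thm:four} give
\begin{equation}\label{eq:main}
\tfrac13\,R^{\sqrt{\Lambda}/20}\ \leq\ G(N,R)\ \leq\ R^{31\sqrt{\Lambda\log\Lambda}}.
\end{equation}
Thus $\log G(N,R)=(\log N)^{1/2+o(1)}$ for each such $R$.
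For every fixed order and every $\varepsilon>0$ we prove an upper bound of the form $CN^\varepsilon R^C$
(Theorem~\ref{thm:all}).

Norms given by convex forms were studied in \cite{AKH,Rez}.
Our construction gives such a norm which is not uniformly curved in the sense of Pisier \cite{Pis}.
It is therefore not equivalent to the norm of any subspace of a quotient of an $L^p$ space or of
a Schatten class, $1<p<+\infty$ (Corollary~\ref{cor:curved}).

Section~\ref{sec:basic} fixes the notation and collects the facts we use.
Section~\ref{sec:svr} extends the duality of \cite{SS} to convex kernels.
The kernel of order four is constructed in Section~\ref{sec:constr}, and the upper bounds
are proved in Section~\ref{sec:upper}. Section~\ref{sec:con} states what remains open.

\section{Basic definitions and facts}\label{sec:basic}

Let $\XC$ be a nonempty set. We denote by $\R^{(\XC)}$ the space of finitely supported families
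$u=(u_x)_{x\in\XC}$, by $(e_x)_{x\in\XC}$ its canonical basis, and we set
$\pair{u}{f}=\sum_x u_xf(x)$ for $f\colon\XC\to\R$. Logarithms are natural.

Let $m\geq2$ be even. A \emph{tensor kernel of order $m$} is a symmetric function $K\colon\XC^m\to\R$.
Its multilinear extension to $\R^{(\XC)}$ is written $K[u_1,\dots,u_m]$. Exponents denote repeated
arguments, and $K[u]=K[u^m]$. We say that $K$ is \emph{normalized} if $K[e_x]\leq1$ for every $x$,
and \emph{convex} if $u\mapsto K[u]$ is convex, that is,
\begin{equation}\label{eq:hess}
(\forall\,u,v\in\R^{(\XC)})\qquad K[u^{m-2},v^2]\geq0 .
\end{equation}
In that case $\norm{u}_K=K[u]^{1/m}$ is a seminorm, being the gauge of a symmetric convex set.
Its dual is the Banach space $\bb_K$ of the functions $f\colon\XC\to\R$ such that
\[
\norm{f}_{\bb_K}=\sup\{\pair{u}{f}\mid \norm{u}_K\leq1\}<+\infty .
\]
If $K$ is normalized, then $\abs{f(x)}\leq\norm{f}_{\bb_K}$ for every $x$.

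A \emph{feature kernel} is a kernel of type \eqref{eq:feature}, where
$\Phi(x)=(\phi_k(x))_{k\in\KK}\in\ell^m(\KK)$. It is convex, since
$K[u]=\norm{\sum_xu_x\Phi(x)}_m^m$. By the Hahn-Banach theorem, $\norm{f}_{\bb_K}$ is then the least
$\ell^r$-norm, $r=m/(m-1)$, of a family $w$ with $f=\sum_kw_k\phi_k$. So $\bb_K$ is the space of \cite{SS}, without offset.

Let $\XC$ be finite and let $\HC\subset\{-1,1\}^\XC$ be nonempty. A normalized convex kernel $K$
\emph{separates $\HC$ with norm $R$} if
\[
(\forall\,h\in\HC)(\exists\,f_h\in\bb_K)\qquad \norm{f_h}_{\bb_K}\leq R
\quad\text{and}\quad h(x)f_h(x)\geq1\ \text{ for every }x\in\XC .
\]
The margin is then $1/R$. We denote by $\mc_m(\HC)$ the infimum of these $R$ over the normalized
feature kernels of order $m$. Thus $\mc_2(\HC)$ is the usual margin complexity \cite{LMSS}, and the identity
kernel gives $\mc_2(\HC)\leq\abs{\XC}^{1/2}$.

\begin{fact}[Polarization]\label{fact:pol}
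If $T$ is a symmetric $k$-linear form, then
\[
T[z_1,\dots,z_k]=\frac{k^k}{2^kk!}\sum_{s\in\{-1,1\}^k}s_1\cdots s_k\,
T\Big[\Big(\frac1k\sum_{i=1}^ks_iz_i\Big)^k\Big].
\]
\end{fact}

\begin{fact}[\cite{Bre,LPS}]\label{fact:lps}
For every $t\geq14$ there is a prime congruent to $1$ modulo $4$ in $[t/2,t]$.
If $p$ and $\ell>2p$ are primes congruent to $1$ modulo $4$, there is a $(p+1)$-regular bipartite graph with
$\ell(\ell^2-1)/2$ vertices on each side and girth at least $2\log\ell/\log p$, whose
biadjacency matrix has second singular value at most $2\sqrt p$.
\end{fact}

When the graph of \cite{LPS} is not bipartite, we take its bipartite double cover.
The next statement is a form of the standard duality for margins \cite{LMSS}.
A proof is included in the appendix.

\begin{fact}\label{fact:dual}
There is a matrix $B\in\R^{\HC\times\XC}$ with $h(x)B(h,x)\geq0$ for all $(h,x)$, such that
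$\norm{B}_{2\to2}\leq1/\mc_2(\HC)$ and the matrix $A=(\abs{B(h,x)})$ satisfies $\norm{A}_{2\to2}=1$.
\end{fact}

\section{SVR with convex tensor kernels}\label{sec:svr}

Let $(x_i,y_i)_{1\leq i\leq n}\in(\XC\times\R)^n$, let $\gamma>0$, and let
$\mathcal L\colon\R\to\R_+$ be convex, with Fenchel conjugate $\mathcal L^*$. We consider the problem
\begin{equation}\tag{$\mathcal P$}
\min_{f\in\bb_K}\ \frac\gamma n\sum_{i=1}^n\mathcal L(y_i-f(x_i))+\frac1r\norm{f}_{\bb_K}^r,
\qquad r=\frac{m}{m-1}.
\end{equation}
The following theorem was obtained in \cite{SS} for feature kernels. The extension is straightforward,
and it shows that the kernels constructed below can be used in the same way.
The proofs of this section are in the appendix.

\begin{theorem}\label{thm:dual}
Let $K$ be a convex tensor kernel of order $m$. Then the problem
\begin{equation}\tag{$\mathcal D$}
\min_{u\in\R^n}\ \frac{1}{mn^m}\sum_{i_1,\dots,i_m=1}^n\!\!K(x_{i_1},\dots,x_{i_m})u_{i_1}\cdots u_{i_m}
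+\frac\gamma n\sum_{i=1}^n\mathcal L^*\Big(\frac{u_i}\gamma\Big)-\frac1n\sum_{i=1}^ny_iu_i
\end{equation}
is convex and has solutions. If $u$ is one of them, then $(\mathcal P)$ is solved by
\[
f(x)=\frac1{n^{m-1}}\sum_{i_1,\dots,i_{m-1}=1}^nK(x_{i_1},\dots,x_{i_{m-1}},x)\,u_{i_1}\cdots u_{i_{m-1}} .
\]
\end{theorem}

\begin{proposition}\label{p:four}
Let $K$ be a convex tensor kernel of order four.
\begin{enumerate}[$(i)$]
\item\label{p:fouri} For all $u,v$ we have $0\leq K[u^2,v^2]\leq3\norm{u}_K^2\norm{v}_K^2$.
\item\label{p:fourii} Let $\xi,U,V,V'$ be random variables with finite range. Suppose that $U$ is a function of $\xi$
with $\norm{U}_K\leq1$, and that $V,V'\in\R^{(\XC)}$ are independent and identically distributed given $\xi$. Then
\[
\big(\EE K[U^2,V^2]\big)^2\leq27\,\EE K[V^2,V'^2].
\]
\end{enumerate}
\end{proposition}

\begin{remark}\
\begin{enumerate}[$(i)$]
\item Convex kernels form the largest class for which $(\mathcal D)$ is always convex.
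To see this, take the square loss and let $\gamma\to+\infty$.
\item The norm of $\bb_K$ has its usual statistical meaning. If $K$ is normalized, convex and of order four,
and the $s_i$ are independent random signs, then $\EE K[\sum_is_ie_{x_i}]\leq9n^2$ by
Proposition~\ref{p:four}\ref{p:fouri}. Hence the ball of radius $R$ in $\bb_K$ has Rademacher
complexity at most $R\sqrt{3/n}$.
\end{enumerate}
\end{remark}

\section{A convex kernel of order four for sparse dictionaries}\label{sec:constr}

Let $(\phi_k)_{k\in\KK}$ be a family of nonzero functions from $\XC$ to $\R$. Its \emph{incidence graph} is the
bipartite graph on $\mathcal V=\XC\sqcup\KK$ in which $x$ and $k$ are adjacent when $\phi_k(x)\neq0$.
We denote its distance by $d$. We fix an integer $q\geq2$ and a number $R\geq10^4$, and make the following assumptions.
\begin{description}
\item[A1] For every $x\in\XC$, $\sup_k\abs{\phi_k(x)}\leq1$ and at most $q$ of the $\phi_k(x)$ are nonzero.
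\item[A2] The incidence graph has no cycle of length at most $2L+4$, where $L=\lceil8\log q/\log R\rceil$.
\end{description}

\begin{theorem}\label{thm:kernel}
Let {\bf A1} and {\bf A2} hold. Then there is a normalized convex tensor kernel $K$ of order four, given by \eqref{eq:P} below, such that
\[
(\forall\,(w,b)\in\ell^1(\KK)\times\R)\qquad
\Big\lVert\sum_{k\in\KK}w_k\phi_k+b\Big\rVert_{\bb_K}\leq R\norm{w}_1+2\abs{b}.
\]
\end{theorem}

\subsection{The construction}

By {\bf A2}, a non-backtracking walk of length at most $L+2$ is the unique shortest path between its endpoints.
Set $\theta=2/R$. For $u\in\R^{(\XC)}$, $x\in\XC$, $k\in\KK$, and vertices $v$ at distance between $1$ and $L$
from $x$ or $k$ respectively, define
\begin{align*}
D_x(u)&=u_x^2, & D_k(u)&=\theta^2\sum_{x'\neq x''}\phi_k(x')\phi_k(x'')u_{x'}u_{x''},\\
l_{x,v}(u)&=u_x, & l_{k,v}(u)&=\theta\sum_{x'\neq x(k,v)}\phi_k(x')u_{x'},
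\end{align*}
where $x(k,v)$ is the neighbor of $k$ on the shortest path to $v$. We also use the Euclidean norm given by
\[
\abs{u}^2=\sum_{x\in\XC}u_x^2+\pair{u}{1}^2+\frac1q\sum_{k\in\KK}\pair{u}{\phi_k}^2 .
\]
The kernel $K$ is obtained by polarization from $K[u]=P(u)/10$, where
\begin{equation}\label{eq:P}
P(u)=\sum_{v\in\mathcal V}D_v(u)^2
+\sum_{1\leq d(v,v')\leq L}\theta^{d(v,v')}\,l_{v,v'}(u)^2\,l_{v',v}(u)^2+\abs{u}^4 .
\end{equation}
Pairs are ordered, and by {\bf A1} all the sums have finitely many nonzero terms.

\begin{remark}\label{rmk:paths}\
\begin{enumerate}[$(i)$]
\item The form $D_k$ is $\theta^2\pair{u}{\phi_k}^2$ with its diagonal removed. This eliminates the factor $q$ from $K[e_x]$,
but $D_k^2$ is not convex in general. The other terms in \eqref{eq:P} restore convexity.
\item\label{rmk:pathsii} The monomial $u_xu_{x'}$ occurs in $l_{v,v'}l_{v',v}$ only if $x\neq x'$ and the path between $v$ and $v'$
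is obtained from the shortest path between $x$ and $x'$ by deleting none, one, or both of its endpoints.
Thus a value of $K$ is a sum of a bounded number of terms. They are determined by the short paths between its arguments, with the values of the $\phi_k$ along them,
and by the matrix kernel of $\abs{\cdot}^2$.
\item Discarding the neighbor that lies towards a root is a device familiar from the uniformly bounded
representations of free groups \cite{PS}. The comparison below with a nonlinear choice of that neighbor is
in the spirit of twisted sums \cite{KP}.
\end{enumerate}
\end{remark}

\subsection{Convexity}

On a tree, $\theta^{d}$ is a positive definite kernel. We first show that large girth preserves this up to a small error.
The proof combines Maurey's sampling argument with percolation on a sparse subgraph, a tool of the kind used in \cite{CMM}.

\begin{proposition}\label{p:perc}
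Let {\bf A2} hold. For every $z\in\R^{(\mathcal V)}$ and every integer $n\geq2$,
\[
\sum_{d(v,v')\leq L}\theta^{d(v,v')}z_vz_{v'}\geq-\Big(\frac1{n-1}+n^2L\theta^{L+1}\Big)\norm{z}_1^2 .
\]
\end{proposition}
\begin{proof}
Set $\omega(v,v')=\theta^{d(v,v')}$ if $d(v,v')\leq L$, and $\omega(v,v')=0$ otherwise.
Fix vertices $v_1,\dots,v_n$ and signs $s_1,\dots,s_n$. Consider the subgraph formed by the $v_i$ and
the shortest paths of length at most $L$ between them. It has at most $n^2L$ vertices.
Keep each of its edges independently with probability $\theta$, and let $c_{ij}$ be the probability that
$v_i$ and $v_j$ are connected. The matrix $(c_{ij})$ is an average of matrices of equivalence relations,
so it is positive semidefinite.

The probability that $v_i$ and $v_j$ are connected by a path of length at most $L$ is $\omega(v_i,v_j)$.
Any other connection requires that a path of length $L+1$ starting at $v_i$ be kept.
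By {\bf A2} these paths have distinct endpoints, so $0\leq c_{ij}-\omega(v_i,v_j)\leq n^2L\theta^{L+1}$.
Since $c_{ii}=\omega(v_i,v_i)$, we get
\[
\sum_{i,j=1}^ns_is_j\omega(v_i,v_j)\geq-n(n-1)\,n^2L\theta^{L+1}.
\]
Now suppose that $\norm{z}_1=1$, draw the $v_i$ independently with law $(\abs{z_v})_v$, and let $s_i$ be the sign of $z_{v_i}$.
The left hand side has mean $n+n(n-1)\sum_{v,v'}\omega(v,v')z_vz_{v'}$, and the statement follows.
\end{proof}

The next inequality handles the terms $D_k^2$.

\begin{proposition}\label{p:diag}
Let $\alpha,\beta\in\R^{(\XC)}$, let $i$ maximize $\abs{\alpha_x}$, and let $j$ maximize $\abs{\beta_x}$. Set
$a=\sum_{x\neq i}\alpha_x$, $b=\sum_{x\neq j}\beta_x$, $D(\alpha,\beta)=\sum_{x\neq x'}\alpha_x\beta_{x'}$, and
\[
F=a^2\norm{\beta}_2^2+b^2\norm{\alpha}_2^2+\sum_{x\neq x'}\alpha_x^2\beta_{x'}^2 .
\]
Then $4D(\alpha,\beta)^2+2D(\alpha,\alpha)D(\beta,\beta)\geq6a^2b^2-40\abs{ab}\sqrt F-22F$.
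\end{proposition}
\begin{proof}
Write $A=\norm{\alpha}_2$, $B=\norm{\beta}_2$, $A_0^2=A^2-\alpha_i^2$, $B_0^2=B^2-\beta_j^2$, and
$G=\sum_{x\neq x'}\alpha_x^2\beta_{x'}^2$. Since $\alpha_x^2\beta_x^2\leq\alpha_i^2\beta_x^2$ for $x\neq i$,
we have $A_0^2B^2\leq G$. Likewise $A^2B_0^2\leq G$. Next,
\[
D(\alpha,\beta)-ab=a\beta_j+\alpha_ib+\alpha_i(\beta_j-\beta_i)-\sum_{x\neq i}\alpha_x\beta_x .
\]
The third term vanishes if $i=j$, and otherwise has modulus at most $2\abs{\alpha_i\beta_j}\leq2\sqrt G$.
Hence $\abs{D(\alpha,\beta)-ab}\leq\abs aB+A\abs b+3\sqrt G\leq4\sqrt F$, and so
$4D(\alpha,\beta)^2\geq4a^2b^2-32\abs{ab}\sqrt F$.

Moreover $D(\alpha,\alpha)=a^2+e$ and $D(\beta,\beta)=b^2+e'$, where $e=2a\alpha_i-A_0^2$ and $e'=2b\beta_j-B_0^2$.
Both $\abs{a^2e'}$ and $\abs{b^2e}$ are at most $2\abs{ab}\sqrt F+F$, while
\[
\abs{ee'}\leq4(\abs aB)(A\abs b)+2(\abs aB_0)(AB_0)+2(A_0\abs b)(A_0B)+A_0^2B_0^2\leq9F .
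\]
Thus $2D(\alpha,\alpha)D(\beta,\beta)\geq2a^2b^2-8\abs{ab}\sqrt F-22F$. Adding the two bounds gives the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Fix $u,g\in\R^{(\XC)}$. For a polynomial $Q$, let $[Q]$ be the coefficient of $s^2$ in $Q(u+sg)$.
To prove convexity we show that $[P]\geq0$.

For $k\in\KK$, let $i_k$ be a neighbor of $k$ which maximizes $\abs{\phi_k(x)u_x}$. Define $a\in\R^{(\mathcal V)}$ by
\[
a_x=u_x,\qquad a_k=\theta\sum_{x\neq i_k}\phi_k(x)u_x ,
\]
and define $b$ from $g$ in the same way. We have
$a_k^2\leq2\theta^2\big(\pair{u}{\phi_k}^2+\sum_x\phi_k(x)^2u_x^2\big)$, so {\bf A1} gives
$\norm{a}_2^2\leq(1+2\theta^2q)\abs u^2\leq q\abs u^2$. Set
\[
M=\norm a_2^2\norm b_2^2,\quad S_j=\!\!\sum_{d(v,v')=j}\!\!a_v^2b_{v'}^2,\quad
E=\sum_{j=0}^L\theta^jS_j,\quad E_+=\sum_{j=0}^{L+2}\theta^jS_j .
\]
Then
\begin{equation}\label{eq:global}
E_+\leq E+\theta^{L+1}M\qquad\text{and}\qquad [\,\abs{\cdot}^4]\geq2\abs u^2\abs g^2\geq2M/q^2 .
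\end{equation}

\emph{The pairs.} Let $\norm{\cdot}_\theta$ be the $\ell^2$-norm with weights $\theta^{d(v,v')}$ on the pairs with
$1\leq d(v,v')\leq L$. Put $W(v,v')=l_{v,v'}(u)\,l_{v',v}(g)$ and $W_0(v,v')=a_vb_{v'}$.
The second sum in \eqref{eq:P} contributes to $[P]$ the quantity
\[
\mathcal Q(W)=\sum_{1\leq d(v,v')\leq L}\theta^{d(v,v')}\big(2W(v,v')^2+4W(v,v')W(v',v)\big),
\]
and $\mathcal Q$ is a quadratic form of norm at most $6$ for $\norm{\cdot}_\theta$.

Set $\Delta(v,v')=l_{v,v'}(u)-a_v$. It vanishes unless $v=k\in\KK$ and $i_k\neq x(k,v')$.
In that case $\abs{\Delta(k,v')}\leq2\theta\abs{a_{i_k}}$ by the choice of $i_k$. Moreover
$d(i_k,v')=d(k,v')+1$, and the pair $(i_k,v')$ determines $k$. Therefore
\[
\sum_{v,v'}\theta^{d(v,v')}\Delta(v,v')^2b_{v'}^2\leq4\theta^2\cdot\theta^{-1}E_+=4\theta E_+ .
\]
The same bound holds for the products $a_v\Delta'(v',v)$, where $\Delta'(v',v)=l_{v',v}(g)-b_{v'}$. For the products
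$\Delta(v,v')\Delta'(v',v)$ the path is extended at both ends, and the bound is $16\theta^2E_+$.
Since $\theta\leq2\cdot10^{-4}$, we obtain $\norm{W-W_0}_\theta\leq5\sqrt{\theta E_+}$. As $\norm{W_0}_\theta\leq\sqrt{E_+}$,
\begin{equation}\label{eq:pairs}
\mathcal Q(W)\geq\mathcal Q(W_0)-30\sqrt\theta\,(2+5\sqrt\theta)E_+\geq\mathcal Q(W_0)-63\sqrt\theta\,E_+ .
\end{equation}

\emph{The diagonal.} Clearly $[D_x^2]=6a_x^2b_x^2$. For $k\in\KK$, the number $[D_k^2]$ is the quantity bounded in
Proposition~\ref{p:diag}, with $\alpha_x=\theta\phi_k(x)u_x$ and $\beta_x=\theta\phi_k(x)g_x$. Let $F_k$ be the corresponding value of $F$.
Two distinct inputs have at most one common neighbor, so $\sum_kF_k\leq\theta^2S_1+\theta^4S_2\leq\theta E_+$.
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:diag}
\sum_{v\in\mathcal V}[D_v^2]\geq6S_0-40\sqrt{S_0\,\theta E_+}-22\theta E_+\geq6S_0-41\sqrt\theta\,E_+ .
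\end{equation}

\emph{The total.} Put $z_v=a_vb_v$ and $Z=\sum_{d(v,v')\leq L}\theta^{d(v,v')}z_vz_{v'}$. Then
$\mathcal Q(W_0)+6S_0=2E+4Z$ and $\norm z_1^2\leq M$. We add \eqref{eq:global}--\eqref{eq:diag}, use $104\sqrt\theta\leq2$,
and apply Proposition~\ref{p:perc} with $n=5q^2$. This gives
\[
[P]\geq4Z-2\theta^{L+1}M+\frac{2M}{q^2}\geq\Big(\frac1{q^2}-102\,q^4L\theta^{L+1}\Big)M .
\]
Since $\theta\leq R^{-7/8}$, the choice of $L$ yields $\theta^{6L/7}\leq q^{-6}$. Also $102\theta\leq1$ and
$L\theta^{L/7}\leq L2^{-L}\leq1$. Hence $[P]\geq0$, and $K$ is convex.

It remains to check the bounds. By Remark~\ref{rmk:paths}\ref{rmk:pathsii}, $P(e_x)=1+\abs{e_x}^4\leq10$, so $K$ is normalized. Finally,
\[
\theta^2\pair{u}{\phi_k}^2\leq\abs{D_k(u)}+\theta^2\abs u^2\leq(1+\theta^2)\sqrt{P(u)}\leq4\norm u_K^2
\]
and $\pair u1^2\leq\abs u^2\leq4\norm u_K^2$. Thus $\norm{\phi_k}_{\bb_K}\leq2/\theta=R$ and $\norm1_{\bb_K}\leq2$.
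\end{proof}

\subsection{Separation from feature kernels}

\begin{theorem}\label{thm:sep}
Let $R\geq3\cdot10^4$ and suppose that $\Lambda=\log N/\log R\geq10$. Then there is a class $\HC$ on at most $N$ points
which is separated with norm $R$ by a convex kernel of order four, and such that, for every even $m\geq2$,
\[
\mc_m(\HC)\geq\frac13R^{\sqrt\Lambda/(10m)}=\frac13\exp\Big(\frac{\sqrt{\log N\log R}}{10m}\Big).
\]
\end{theorem}
\begin{proof}
Set $t=R^{\sqrt\Lambda/10}$, so that $14\leq t\leq N^{1/30}$. In Fact~\ref{fact:lps}, choose $p\in[t/2,t]$ and
$\ell\in[N^{1/3}/2,N^{1/3}]$. Let $\XC$ and $\KK$ be the two sides of the graph, of size $n\leq N$,
and let $q=p+1\leq n/2$. Let $\phi_k$ be the indicator function of the neighborhood of $k$, and let $\HC$ consist of the functions $h_k=2\phi_k-1$.

Since $\ell\geq N^{1/4}$, the girth is at least $5\sqrt\Lambda$. For the parameter $R/3$, the integer $L$ in {\bf A2} satisfies
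\[
2L+4\leq\frac{18\log q}{\log R}+6\leq1.8\sqrt\Lambda+8<5\sqrt\Lambda .
\]
So Theorem~\ref{thm:kernel} gives a kernel for which each $h_k$ has norm at most $2R/3+2\leq R$.

The lower bound is the usual interpolation argument (see \cite{Pis}). Define $T(k,x)=\phi_k(x)/q-1/n$. Then
$\norm T_{2\to2}\leq2q^{-1/2}$ and $\norm T_{\infty\to\infty}\leq2$, so $\norm T_{m\to m}\leq2q^{-1/m}$ by the Riesz-Thorin theorem.
The row $u_k=\sum_xT(k,x)e_x$ has the signs of $h_k$, and $\norm{u_k}_1=2(1-q/n)\geq1$.
Hence every kernel $K'$ that separates $\HC$ with norm $R'$ satisfies
\begin{equation}\label{eq:rows}
(\forall\,k\in\KK)\qquad\norm{u_k}_{K'}\geq1/R' .
\end{equation}
If $K'$ is a feature kernel of order $m$, with dictionary $(\psi_j)_j$, then
\[
\frac n{R'^m}\leq\sum_kK'[u_k]=\sum_j\norm{T\psi_j}_m^m\leq\frac{2^m}q\sum_{x}\sum_j\psi_j(x)^m\leq\frac{2^mn}q .
\]
Thus $\mc_m(\HC)\geq q^{1/m}/2\geq t^{1/m}/3$.
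\end{proof}

A Banach space $\mathcal E$ is \emph{uniformly curved} \cite{Pis} if the norm of $T\otimes\mathrm{Id}$ on $\ell^2_n(\mathcal E)$
tends to zero with $\norm T_{2\to2}$, uniformly over $n$ and over the $n\times n$ matrices $T$ that are contractions on $\ell^1_n$ and $\ell^\infty_n$.
The property passes to subspaces, quotients and isomorphic spaces. By interpolation, it holds for the $L^p$ spaces and the Schatten classes, $1<p<+\infty$.

\begin{corollary}\label{cor:curved}
There is a separable Banach space $\mathcal E$ such that $\norm{\cdot}^4$ is a continuous homogeneous polynomial, and which is
uniformly convex and uniformly smooth but not uniformly curved.
\end{corollary}
\begin{proof}
Fix $R=3\cdot10^4$ and let $\mathcal E$ be the $\ell^4$-sum of the normed spaces $(\R^\XC,\norm\cdot_K)$ of Theorem~\ref{thm:sep}, as $N\to+\infty$.
Its norm is the fourth root of a polynomial, and Proposition~\ref{p:four}\ref{p:fouri} gives
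\[
\norm v^4\leq\tfrac12\big(\norm{u+v}^4+\norm{u-v}^4\big)-\norm u^4\leq18\norm u^2\norm v^2+\norm v^4 .
\]
This implies uniform convexity and smoothness. The matrices $T/2$ of the previous proof are contractions on $\ell^1_n$ and $\ell_n^\infty$,
and $\norm{T/2}_{2\to2}\to0$. They map the vectors $e_x$, of norm at most one, to the vectors $u_k/2$, of norm at least $1/(2R)$ by \eqref{eq:rows}.
\end{proof}

\section{Upper bounds on the gain}\label{sec:upper}

In this section $\HC$ is an arbitrary class on a set $\XC$ of at most $N$ points.
The first result completes the proof of \eqref{eq:main}.

\begin{theorem}\label{thm:four}
Suppose that a convex kernel of order four separates $\HC$ with norm $R\geq54$, and that $\Lambda=\log N/\log R\geq10$.
Then $\mc_2(\HC)\leq R^{31\sqrt{\Lambda\log\Lambda}}$.
\end{theorem}

\begin{theorem}\label{thm:all}
For every even $m$ and every $\varepsilon>0$ there is a constant $C$ with the following property.
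If a convex kernel of order $m$ separates $\HC$ with norm $R$, then $\mc_2(\HC)\leq CN^\varepsilon R^C$.
\end{theorem}

\begin{example}
The lines of a projective plane with $N$ points form a dictionary of girth six. The computation in Theorem~\ref{thm:sep} gives
$\mc_2(\HC)\geq N^{1/4}/2$ for the corresponding class. By Theorem~\ref{thm:all}, convex kernels of any fixed order need a norm that grows like a power of $N$.
So {\bf A2} cannot be replaced by the absence of cycles of length four, even if a higher fixed order is allowed.
\end{example}

\subsection{A rapidly mixing walk}

Let $\pi$ be a probability on $\HC\times\XC$, with marginals $\nu$ and $\mu$. Points of zero marginal are discarded.
We denote by $(v_i)_{i\geq0}$ the stationary random walk on $\HC\sqcup\XC$ with edge weights $\pi$.
It is reversible, with stationary law $\sigma=(\nu+\mu)/2$. Let $\rho_i(v,\cdot)$ be the density of $v_i$ given $v_0=v$, with respect to $\sigma$. We set
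\[
y_h=\frac1{\nu(h)}\sum_{x}\pi(h,x)h(x)e_x\quad(h\in\HC),\qquad y_x=0\quad(x\in\XC).
\]
If $K$ separates $\HC$ with norm $R$, then $\pair{y_h}{f_h}\geq1$, and therefore
\begin{equation}\label{eq:y}
1/R\leq\norm{y_h}_K\leq1 .
\end{equation}
We choose $\pi$ by an extremal argument, analogous to the extraction of an expanding subgraph in \cite{KS}.
The passage from hypercontractivity to mixing is classical \cite{DS}.

\begin{proposition}\label{p:walk}
Let $\delta=1/\mc_2(\HC)$ and $0<\eta\leq1/3$. There is a probability $\pi$ for which the following hold.
\begin{enumerate}[$(i)$]
\item\label{p:walki} For every positive semidefinite quadratic form $\mathsf q$ on $\R^\XC$,
\[
\sum_h\nu(h)\,\mathsf q(y_h)\leq\delta^2N^\eta\max_x\mathsf q(e_x).
\]
\item\label{p:walkii} If $0<t\leq\eta$ and $i\geq4+\eta^{-1}\log(1/(2t))$, then $\EE\norm{\rho_i(v_0,\cdot)}_{L^2(\sigma)}\leq2N^t$.
\end{enumerate}
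\end{proposition}
\begin{proof}
Take $A$ and $B$ from Fact~\ref{fact:dual} and set $p=2/(1+\eta)$. Let $g\geq0$ maximize $\norm{Ag}_2$ subject to $\norm g_p=1$, and put
$a=Ag$ and $\alpha=\norm a_2$. Since $\norm\cdot_p\leq N^{\eta/2}\norm\cdot_2$, we have $\alpha\geq N^{-\eta/2}$.
The first order condition reads $(A^\top a)_x=\alpha^2g_x^{p-1}$ whenever $g_x>0$. Hence
\[
\pi(h,x)=a_hA(h,x)g_x/\alpha^2
\]
is a probability with marginals $\nu(h)=a_h^2/\alpha^2$ and $\mu(x)=g_x^p$.

\ref{p:walki}: We have $y_h=a_h^{-1}\sum_xB(h,x)g_xe_x$. So, with $D=\mathrm{diag}(g)$,
\[
\sum_h\nu(h)y_hy_h^\top\preceq\alpha^{-2}DB^\top BD\preceq\delta^2N^\eta D^2 ,
\]
and it suffices to note that $\norm g_2\leq\norm g_p=1$.

\ref{p:walkii}: Let $\Pi\beta(h)=a_h^{-1}\sum_xA(h,x)g_x\beta(x)$ be the conditional expectation of $\beta$ given $h$. By the maximality of $g$,
\[
\norm{\Pi\beta}_{L^2(\nu)}\leq\norm{A(g\beta)}_2/\alpha\leq\norm{g\beta}_p=\norm\beta_{L^p(\mu)} .
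\]
Thus the Markov operator $Q=\Pi^*\Pi$ is a contraction from $L^p(\mu)$ to $L^{p/(p-1)}(\mu)$, and also on $L^1(\mu)$.
Write $\norm\cdot_{(s)}$ for the norm of $L^{1/(1-s)}(\mu)$, which increases with $s$, and let $s_0=1-1/p=(1-\eta)/2$.
Since $(1+\eta)/(1-\eta)\geq e^{2\eta}$, the Riesz-Thorin theorem gives
\[
\norm{Q\beta}_{(\min\{se^{2\eta},s_0\})}\leq\norm\beta_{(s)}\qquad(0\leq s\leq s_0).
\]
For $J=\lceil\log(1/(2t))/(2\eta)\rceil$ it follows that $\norm{\Pi Q^J\beta}_{L^2(\nu)}\leq\norm\beta_{(t)}$.

If $\beta=1_{\{x\}}/\mu(x)$, then $\Pi Q^J\beta$ is the density of $v_{2J+1}$ given $v_0=x$, with respect to $\nu$.
Hence $\norm{\rho_{2J+1}(x,\cdot)}_{L^2(\sigma)}\leq\sqrt2\,\mu(x)^{-t}$, and $\sum_x\mu(x)^{1-t}\leq N^t$.
Further steps do not increase the norm in $L^2(\sigma)$, and a walk started in $\HC$ is in $\XC$ after one step.
The statement follows for every $i\geq2J+2$.
\end{proof}

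\subsection{Order four}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Apply Proposition~\ref{p:walk} with $\eta=\frac13\sqrt{\log\Lambda/\Lambda}$, which lies in $[1/\Lambda,1/6]$.
Put $U_x=e_x$ for $x\in\XC$ and $U_h=0$ for $h\in\HC$, and define
\[
\kappa_1=\EE K[U_{v_0}^2,y_{v_1}^2],\qquad\kappa_j=\EE K[y_{v_0}^2,y_{v_j}^2]\quad(j=2,4,8,\dots).
\]
The quadratic form $K[\,\cdot\,,\cdot\,,y_h^2]$ is convex, and $y_h$ is the mean of $h(x)e_x$ given $h$.
So Jensen's inequality and \eqref{eq:y} give $\kappa_1\geq1/(2R^4)$.
Given $v_j$, the vertices $v_0$ and $v_{2j}$ are independent and identically distributed.
Hence $\kappa_{2j}\geq\kappa_j^2/27$ by Proposition~\ref{p:four}\ref{p:fourii}, and by induction
\begin{equation}\label{eq:slow}
\kappa_j\geq27\,(54R^4)^{-j}\geq27R^{-5j}.
\end{equation}

Let $j$ be the least power of two with $j\geq\eta^{-1}\log(1/\eta)$. Then $j\leq6\sqrt{\Lambda\log\Lambda}$ and, since $\eta\leq1/6$,
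Proposition~\ref{p:walk}\ref{p:walkii} applies with $t=\eta$ and $i=j$. If $\norm z_K\leq1$,
Propositions~\ref{p:four}\ref{p:fouri} and \ref{p:walk}\ref{p:walki} give
$\sum_v\sigma(v)K[z^2,y_v^2]^2\leq9\delta^2N^\eta$. Thus, by the Cauchy-Schwarz inequality,
\[
\kappa_j=\EE\sum_v\sigma(v)\rho_j(v_0,v)K[y_{v_0}^2,y_v^2]\leq6\delta N^{3\eta/2}.
\]
Comparing with \eqref{eq:slow}, we get $1/\delta\leq N^{3\eta/2}R^{5j}\leq R^{31\sqrt{\Lambda\log\Lambda}}$.
\end{proof}

\subsection{Arbitrary order}

For $m>4$ we replace Proposition~\ref{p:four}\ref{p:fourii} by an argument that follows the moments of all degrees along the walk.
We use one consequence of convexity. The polynomial $\psi(t)=K[z+ty]-K[z]-mtK[y,z^{m-1}]$ is convex and nonnegative, so it is bounded by
$\psi(s)+\psi(-s)$ on $[-s,s]$. All norms on the polynomials of degree at most $m$ are equivalent. Hence, for $s>0$ and $2\leq j\leq m$,
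\begin{equation}\label{eq:dom}
s^j\abs{K[y^j,z^{m-j}]}\leq C_m\sum_{l=2,4,\dots,m}\binom ml s^lK[y^l,z^{m-l}] .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
We may assume that $m\geq4$ and $\varepsilon\leq1/3$. If the statement fails, then for each $n\geq1$ there are $N$, $R$, $\HC$ and $K$
with $\mc_2(\HC)>nN^\varepsilon R^n$. Since $R\geq1$ and $\mc_2(\HC)\leq\sqrt N$, we have $N\to+\infty$ and $R\leq N^{1/(2n)}$.
We leave the dependence on $n$ implicit, and constants do not depend on $n$. A quantity is \emph{negligible} if it is $O(N^{-c})$ for some $c>0$.
Apply Proposition~\ref{p:walk} with $\eta=\varepsilon$. Then $\delta^2N^\eta$ is negligible, whereas $R^{-m}$ is not.

Let $W$ be the transition operator of the walk, and let $W^\infty$ be the mean with respect to $\sigma$, also written $\EE_\sigma$.
For a tensor $T\in(\R^\XC)^{\otimes k}$, $k\leq m$, set $\abs T=\sup_{\norm z_K\leq1}\abs{K[T,z^{m-k}]}$. By Fact~\ref{fact:pol},
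\begin{equation}\label{eq:prod}
\abs{y^{\otimes l}}\leq C\norm y_K^l\quad(l\leq m),\qquad\abs{T\otimes y^{\otimes l}}\leq C\abs T\,\norm y_K^l\quad(k+l\leq m).
\end{equation}

A \emph{field} $Z$ assigns, for each $n$, to every vertex $v$ a symmetric random vector $Z_v$ with finite range, with $\EE\norm{Z_v}_K^m$
bounded uniformly in $v$ and $n$. Its moments are $M_k(v)=\EE Z_v^{\otimes k}$. For $i\in\{1,2,\dots,\infty\}$, let
$d_i(Z)$ be the least $k\leq m$ such that $\EE_\sigma\abs{W^iM_k}$ is not negligible, and $d_i(Z)=+\infty$ if there is none.
Odd moments vanish, and Jensen's inequality gives $2\leq d_1\leq d_2\leq\dots\leq d_\infty$.

\emph{Step 1.} Set $F_{j,z}(v)=\EE\abs{K[Z_v^j,z^{m-j}]}$. We claim that, for $2\leq j\leq m$,
\begin{equation}\label{eq:absneg}
j<d_i(Z)\quad\Rightarrow\quad\EE_\sigma\sup_{\norm z_K\leq1}W^iF_{j,z}\ \text{ is negligible.}
\end{equation}
Indeed, by \eqref{eq:dom} this quantity is at most $C\sum_{l=2}^ms^{l-j}\,\EE_\sigma\abs{W^iM_l}$. Take $s=N^{-c}$ with $c>0$ small.
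The terms with $l<d_i(Z)$ remain negligible, and the others are $O(s)$.

The functions $F_{j,z}$ are uniformly bounded for $\norm z_K\leq1$. So the Cauchy-Schwarz inequality gives
\[
\abs{W^iM_j(v)}\leq C\norm{\rho_i(v,\cdot)}_{L^2(\sigma)}\sup_{\norm z_K\leq1}(\EE_\sigma F_{j,z})^{1/2}.
\]
If $j<d_\infty(Z)$, the last factor is negligible by \eqref{eq:absneg}. Taking $t$ small in Proposition~\ref{p:walk}\ref{p:walkii}, we conclude that
$d_i(Z)=d_\infty(Z)$ for all large $i$.

\emph{Step 2.} We prove that $d_1(Z)=d_\infty(Z)$ for every field. Otherwise, by Step~1, there are a field $Z$ and a finite $i\geq1$ with
$d_i(Z)<d_{i+1}(Z)$. Choose them with $k=d_i(Z)$ as large as possible, and set $T=W^iM_k$.
By Markov's inequality there is $c>0$ such that $\abs{W^iM_l(v)}\leq N^{-c}$ for all $l<k$, except on a set of vertices of negligible measure.
On that set put $Z'_v=0$. Elsewhere put
\[
Z'_v=J^{-1/k}(Y_1+\dots+Y_J),\qquad J=\lceil N^{c/(2m)}\rceil,
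\]
where the $Y$'s are independent and have the law of $Z_{v_i}$ given $v_0=v$.

For $j\leq m$, expand the moment $M'_j(v)$ of $Z'_v$ according to the partition of $\{1,\dots,j\}$ that records which factors involve the same $Y$.
A partition with $b$ blocks, of sizes $l_1,\dots,l_b$, contributes
\[
J^{-j/k}J(J-1)\cdots(J-b+1)\;W^iM_{l_1}(v)\otimes\dots\otimes W^iM_{l_b}(v),
\]
up to a reordering of the factors, which does not affect the pairing with $K$.
If some block has size less than $k$, this is $O(J^mN^{-c})$ for $\abs\cdot$, by \eqref{eq:prod}.
Otherwise it is $O(J^{b-j/k})$, which is $O(J^{-1/k})$ unless all the blocks have size $k$. Therefore, up to a uniformly negligible error and
outside the exceptional set,
\begin{equation}\label{eq:clt}
M'_j=0\ \text{ if $k$ does not divide $j$},\qquad M'_{bk}=c_b\,T^{\otimes b},
\end{equation}
with constants $c_b>0$. The case $j=m$ shows that $Z'$ is a field.

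Since $d_{i+1}(Z)>k$, the quantity $\EE_\sigma\abs{WT}$ is negligible, so $d_1(Z')>k$ by \eqref{eq:clt}.
The maximality of $k$ and Step~1 then give $d_1(Z')=d_i(Z')=d_\infty(Z')$. This common value is finite. Indeed
$\EE_\sigma\abs{M'_k}\leq C\abs{W^\infty M'_m}^{k/m}$, and $\EE_\sigma\abs T$ is not negligible.
By \eqref{eq:clt} it equals $bk$ for some $b\geq2$, and $\abs{W^\infty(T^{\otimes b})}$ is not negligible.
On the other hand, reversibility and \eqref{eq:prod} give
\[
\abs{W^\infty(T^{\otimes b})}=\big\lvert W^\infty\big(M_k\otimes W^i(T^{\otimes(b-1)})\big)\big\rvert
\leq C\,\EE_\sigma\abs{W^i(T^{\otimes(b-1)})} .
\]
The right hand side is negligible by \eqref{eq:clt}, because $(b-1)k<d_i(Z')$. This contradiction proves the claim.

\emph{Step 3.} Consider the field $Z_v=\pm y_v$, with a random sign. By \eqref{eq:hess} and Proposition~\ref{p:walk}\ref{p:walki},
$\abs{W^\infty M_2}$ is negligible. By \eqref{eq:y}, $\abs{W^\infty M_m}\geq R^{-m}/2$ is not.
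So $k=d_\infty(Z)$ is even and $4\leq k\leq m$. For $\norm z_K\leq1$, expanding one factor $y_h$ gives
\[
K[W^\infty M_k,z^{m-k}]=\frac12\sum_{h,x}\pi(h,x)h(x)\,K[y_h^{k-1},e_x,z^{m-k}] .
\]
Apply Fact~\ref{fact:pol} to the last $m-k+1$ arguments. The resulting vectors have norm at most one and do not depend on $h$. Hence
\[
\abs{W^\infty M_k}\leq C\,\EE_\sigma\sup_{\norm{z'}_K\leq1}WF_{k-1,z'} .
\]
By Step~2 we have $2\leq k-1<d_1(Z)$, so the right hand side is negligible by \eqref{eq:absneg}. This contradicts the definition of $k$.
\end{proof}

\section{Conclusion}\label{sec:con}

The tensor-kernel trick needs convexity only, and dropping the feature map enlarges what it can do.
For bounded sparse dictionaries of large girth, a kernel of order four satisfies an $\ell^1$-type norm bound with an absolute constant.
On the resulting classes, the constant margin of this kernel is out of reach of feature kernels of any fixed order.
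At a fixed and sufficiently small margin, the largest gain over matrix kernels on $N$ points is $\exp((\log N)^{1/2+o(1)})$ for order four,
and it is $N^{o(1)}$ for every fixed order.

These comparisons concern norms and margins. They are not lower bounds on the sample size of every algorithm that uses a matrix kernel.
We have not removed the factor $\sqrt{\log\Lambda}$ in \eqref{eq:main}, and we do not know whether the exponent $1/2$ increases for orders greater than four.

\appendix
\section{Proofs of Sections~\ref{sec:basic} and \ref{sec:svr}}

\begin{proof}[Proof of Fact~\ref{fact:dual}]
The number $\delta=1/\mc_2(\HC)$ is the largest $t$ for which there is a positive semidefinite matrix $Z$ on $\HC\sqcup\XC$ with
diagonal at most one and $h(x)Z(h,x)\geq t$ for all $(h,x)$. This semidefinite program is strictly feasible. By duality there are a probability $\pi$ on
$\HC\times\XC$ and numbers $\lambda_v\geq0$ with $\sum_v\lambda_v=\delta$ such that, for all real $\alpha$ and $\beta$,
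\[
\sum_{h,x}\pi(h,x)h(x)\alpha_h\beta_x\leq\sum_h\lambda_h\alpha_h^2+\sum_x\lambda_x\beta_x^2 .
\]
In particular $\pi(h,x)=0$ if $\lambda_h\lambda_x=0$. The matrix with entries $\pi(h,x)h(x)/\sqrt{\lambda_h\lambda_x}$, where $0/0=0$, has norm at most $2$.
Testing on the vectors $(\sqrt{\lambda_h})_h$ and $(\sqrt{\lambda_x})_x$ shows that the matrix of its absolute values has norm at least $2/\delta$.
Rescaling gives $B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Set $\bar u=\frac1n\sum_iu_ie_{x_i}$. The first term of $(\mathcal D)$ is $K[\bar u]/m$, which is convex and nonnegative.
Since $\mathcal L$ is finite, $\mathcal L^*$ is proper, lower semicontinuous and supercoercive. Hence a solution $u$ exists.
With $f(x)=K[\bar u^{m-1},e_x]$, its optimality condition is $y_i-f(x_i)\in\partial\mathcal L^*(u_i/\gamma)$, that is,
$u_i/\gamma\in\partial\mathcal L(y_i-f(x_i))$. So, for every $g\in\bb_K$,
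\[
\frac\gamma n\sum_i\mathcal L(y_i-g(x_i))\geq\frac\gamma n\sum_i\mathcal L(y_i-f(x_i))+\pair{\bar u}{f-g}.
\]
Differentiating $K[\bar u+sv]\leq(\norm{\bar u}_K+s\norm v_K)^m$ at $s=0^+$ gives $\pair vf\leq\norm{\bar u}_K^{m-1}\norm v_K$.
Thus $f\in\bb_K$ and $\norm f_{\bb_K}^r=K[\bar u]=\pair{\bar u}f$. By Young's inequality,
\[
\frac1r\norm g_{\bb_K}^r\geq\pair{\bar u}g-\frac1mK[\bar u]=\frac1r\norm f_{\bb_K}^r+\pair{\bar u}{g-f}.
\]
Adding the two displayed inequalities shows that $f$ solves $(\mathcal P)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:four}]
\ref{p:fouri}: The lower bound is \eqref{eq:hess}. If $\norm u_K\leq1$ and $\norm v_K\leq1$, then
$12K[u^2,v^2]\leq K[u+v]+K[u-v]\leq32$, and the upper bound follows by homogeneity.

\ref{p:fourii}: Condition on $\xi$, and let $\Gamma$ be a centered Gaussian vector with covariance $\EE\,VV^\top$. Then
\[
\EE K[U^2,V^2]=\EE K[U^2,\Gamma^2]\leq3\,\EE\norm\Gamma_K^2\leq3(\EE K[\Gamma])^{1/2}=3\big(3\,\EE K[V^2,V'^2]\big)^{1/2},
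\]
by the formula for Gaussian fourth moments. Averaging over $\xi$ and using Jensen's inequality gives the statement.
\end{proof}

\end{document}
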